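# Randomized Optimization of Parametric Linear Systems: A Three-Quarter Power Bound on the Number of Solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced models are often built during an optimization run, in the belief that a stationary design is much cheaper than a model that is accurate everywhere. We prove a quantitative form of this belief. Consider a uniformly well-conditioned linear system that depends affinely on a fixed number $l$ of box-constrained parameters, and let $N=\lceil\log(1/\varepsilon)\rceil$. An $\varepsilon$-accurate surrogate for its output energy on the whole box takes $\Omega(N^l)$ solves in the worst case, even with randomization. We give a randomized algorithm that always returns an $\varepsilon$-stationary design. Its expected number of solves is $O(N^{3l/4+3}\log^2N)$ at a single frequency and $O(N^{3l/4+5}\log^2N)$ on a frequency band. The algorithm uses exact arithmetic and complex parameter values near the box, and the constants depend on $l$, the conditioning and the band. It applies to any objective with a bounded holomorphic extension. The proof turns descent into a walk on a finite set of points that can be sampled by complex continuation.

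**Key words.** design optimization, model order reduction, surrogate models, randomized algorithms, oracle complexity, homotopy continuation

**AMS subject classifications.** 65H20, 65K10, 68Q25, 90C26, 90C60

## 1. Introduction

In the design of a vibrating structure, every evaluation of the objective requires the solution of large linear systems. The number of design parameters $l$ is usually small compared with the order of these systems, and the objective is analytic in the parameters. We ask how many solves are needed to reach accuracy $\varepsilon$, in terms of $N=\lceil\log(1/\varepsilon)\rceil$. Three lines of earlier work bear on this question.

1. *Offline reduction* builds one surrogate for the whole parameter box, by reduced bases [13] or by polynomial approximation [14], and then optimizes it. Tensor interpolation takes $O(N^l)$ evaluations.

2. *Reduction during optimization* tries to avoid this expense. Yue and Meerbergen [18] use the error bound of a local surrogate to define a trust region, and they prove convergence from surrogate information alone. Adaptive methods of this kind are developed in [2, 10, 12, 19], and rigorous error bounds for parametric systems in [8]. These papers give convergence theorems and measured speedups, but no worst-case saving over offline reduction.

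3. *Query complexity in fixed dimension*, begun by Vavasis [17], offers two devices. Cutting methods [7, 9, 16, 20] approximate the objective on cross sections, which removes one dimension. Sampling methods follow Aldous [1] and descend from the best of many random points. Ou, Paudice and Wang [11] obtain sharp randomized exponents in this way for objectives with Lipschitz gradient on a cube. These bounds concern finite smoothness and, for $l\ge2$, are powers of $1/\varepsilon$.

Our aim is to save a number of dimensions that grows with $l$. We show that $N^{3l/4+O(1)}$ solves suffice for a stationary point, where the $O(1)$ is an absolute constant. To our knowledge, no earlier bound for analytic objectives has an exponent $cl+O(1)$ with $c<1$. We assume neither convexity nor nondegeneracy of the stationary points.

Sampling on a grid does not give such a bound directly. An analytic objective can have long curved valleys whose width is a power of $\varepsilon$, and random points miss them. We use two constructions instead.

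First, we associate with the objective a set of $O(N^l)$ *vertices*, defined by iterated Jacobian determinants. From almost any point, descent along $l$ curves leads to a vertex. A gradient step from a nonstationary vertex, followed by this descent, therefore leads to a lower vertex.

Second, we show that vertices, and also short pieces of a given curve, can be sampled at a cost whose exponent does not depend on $l$. Curves are followed with one-dimensional surrogates whose trust radius comes from an error bound, in the spirit of [18].

We then apply Aldous's argument twice. On a single curve it lowers the cost to about $N^{l/2}$. On the vertices, $N^{3l/4}$ samples leave about $N^{l/4}$ descents to perform.

Several ingredients have known sources. Iterated Jacobians occur in singularity theory [5] and in Khovanskii–Rolle continuation [3]. Beltrán and Pardo [4] sample zeros of polynomial systems by following a random homotopy path. The selection argument in Lemma 3.3 is modeled on Brody's [6]. The Gaussian conditioning in section 5.2 is standard in lower bounds for matrix–vector queries [15].

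Section 2 states the results. Section 3 treats curves, section 4 gives the algorithm, and section 5 returns to linear systems.

Throughout, $|\cdot|$ is the maximum norm and $\|\cdot\|$ the Euclidean norm or its operator norm. The letters $c$ and $C$ denote positive constants that are independent of $\varepsilon$ and may change from line to line. We assume that $\varepsilon$ is sufficiently small.

## 2. Description of the design problem and main results

Let $\Gamma=[0,1]^l$ and $\Omega=[\omega_L,\omega_H]$. We consider

$$
\mathcal L(\omega,\gamma)x=f,\qquad y(\omega,\gamma)=\ell^*x,\qquad
\mathcal L(\omega,\gamma)=A_0(\omega)+\sum_{j=1}^l\gamma_jA_j(\omega),
\tag{2.1}
$$

where the $A_j$ are matrix polynomials of degree at most two. This covers second-order systems whose stiffness, damping and mass are affine in $\gamma$. The objective $g(\gamma)$ is the mean of $|y(\omega,\gamma)|^2$ over $\Omega$, or its value at $\omega_L$ if $\omega_L=\omega_H$.

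**Assumption 1.** We have $\|f\|,\|\ell\|\le1$, and $\|\mathcal L\|,\|\mathcal L^{-1}\|\le\kappa$ on $\Omega\times\Gamma$ for a known $\kappa$.

A design $\gamma\in\Gamma$ is *$\varepsilon$-stationary* if

$$
\chi(\gamma):=\max_{\gamma'\in\Gamma}\nabla g(\gamma)^T(\gamma-\gamma')\le\varepsilon .
$$

We count only evaluations or solves. All other computation is exact and free.

**Theorem 2.1.** *Fix $l\ge1$ and $\sigma,\kappa_g>0$. Let $g$ be holomorphic and bounded by $\kappa_g$ on the $\sigma$-neighborhood of $\Gamma$ in $\mathbb C^l$, and real at real points. Suppose that an evaluation returns $g$ at a chosen point of this neighborhood with error at most $e^{-C_0N^2}$, where $C_0=C_0(l,\sigma,\kappa_g)$ is sufficiently large. There is a randomized algorithm whose output is always $\varepsilon$-stationary and whose expected number of evaluations is*

$$
O\big(N^{3l/4+3}\log^2N\big).
$$

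*The implied constant depends only on $l$, $\sigma$ and $\kappa_g$.*

**Corollary 2.2.** *Let Assumption 1 hold, and allow solves at complex parameter values near $\Gamma$. An $\varepsilon$-stationary design can be found with an expected $O(N^{3l/4+3}\log^2N)$ solves if $\omega_L=\omega_H$, and $O(N^{3l/4+5}\log^2N)$ solves otherwise. The constants depend only on $l$, $\kappa$ and $\Omega$.*

The next result gives the cost of the offline alternative. Here a *call* is a solve with $\mathcal L$ or $\mathcal L^*$ for an arbitrary right-hand side, or a product of a vector with a coefficient matrix or its adjoint. Complex parameter values are allowed.

**Theorem 2.3.** *Suppose that, for every system satisfying Assumption 1 with $\kappa=2$, a randomized algorithm returns with probability at least $2/3$ a function $\widehat g$ with $\sup_\Gamma|g-\widehat g|\le\varepsilon$. Then its expected number of calls is at least $cN^l$ on some such system, where $c=c(l)>0$.*

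Thus optimization is asymptotically cheaper than every global surrogate, in the worst case, when $l>12$ at a single frequency and when $l>20$ on a band. For $l>16$ and $l>24$, respectively, it is also cheaper than an $\varepsilon$-accurate surrogate on one prescribed coordinate cross section. This follows from Theorem 2.3 with $l-1$ parameters.

## 3. Following and sampling curves with one-dimensional surrogates

Sections 3.1 and 3.2 describe one step along a curve. Section 3.3 bounds the number of steps, and section 3.4 derives the sampling procedures.

Fix $k\ge1$, $s\ge0$, $m>0$ and $B\ge1$. Constants in this section may depend on these four numbers. Put

$$
M=e^{BN},\qquad q=2k+10,\qquad r_0=M^{-q},\qquad
S_j=\{z\in(\mathbb C/2\pi\mathbb Z)^k:\ |\operatorname{Im}z|\le s+jm\}.
$$

A map $\Psi:S_4\to\mathbb C^k$ is *admissible* if it is holomorphic, satisfies $|\Psi|\le M$, and can be computed with error $e^{-CN^2}$ from $O(1)$ evaluations of $g$. Here $C$ can be made as large as needed by increasing $C_0$. Difference quotients then give derivatives of bounded order on $S_3$ in the same sense.

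We write $\Delta=\det\Psi'$. A point $z$ is *regular* if $z\in S_0$ and $|\Delta(z)|\ge1/M$.

Every subroutine is aborted if it would leave the domain of its map or exceed its stated worst-case budget.

### 3.1. Local inversion and counting

**Lemma 3.1.** *Let $\Psi$ be admissible, let $z\in S_2$ satisfy $|\Delta(z)|\ge M^{-3}$, and let $U$ be the ball of radius $r_0$ about $z$.*

1. *On $U$ we have $|\Delta/\Delta(z)-1|\le1/2$, and $\Psi$ is bi-Lipschitz with constant $1/r_0$.*
2. *If $\widetilde\Psi$ is holomorphic and $|\widetilde\Psi-\Psi|\le\eta\le r_0^3$ on $U$, then $\widetilde\Psi$ takes the value $\Psi(z)$ at a nonsingular point within $\eta/r_0$ of $z$.*
3. *If $|w-\Psi(z)|\le r_0^3$, then $\Psi=w$ has exactly one solution in $U$. Newton's method from $z$ finds it to accuracy $e^{-CN^2}$ with $O(\log N)$ evaluations.*
4. *Each value of $\Psi$ is taken at no more than $CN^k$ such points $z$.*

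*Proof.* Cauchy's estimates bound $\Psi'$ and $\Psi''$ by $CM$ and $\nabla\Delta$ by $CM^k$ on $U$. Cramer's rule bounds $\Psi'(z)^{-1}$ by $CM^{k+2}$. Hence $\Psi'(z)^{-1}\Psi'=I+o(1)$ on $U$. Statements 1–3 follow from the contraction principle and the quadratic convergence of Newton's method.

For statement 4, truncate the Fourier series of $\Psi$ at degree $D=O(N)$ in each variable, so that the error on $S_3$ is at most $r_0^3$. The points in question are more than $r_0$ apart. By statement 2, they give distinct nonsingular solutions of the truncated system. After multiplication by a monomial, this system is polynomial of degree at most $2kD$ in $e^{iz_1},\dots,e^{iz_k}$. Bézout's inequality allows at most $(2kD)^k$ isolated solutions. □

We say that we *hold* such a solution of $\Psi=w$ if we know $w$ and a point within $r_0^5$ of the solution. A held solution can be refined by statement 3.

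### 3.2. A step with an error-based trust radius

Fix a complex line $w(t)=w_0+tv$ with $v_1=|v|=1$, and let $\mathcal C$ be its preimage under $\Psi$. For $z\in\mathcal C$, define $t(z)$ by $\Psi(z)=w(t(z))$. If $\Delta(z)\ne0$, there is a local branch $Z(t)$ through $z$ with $\Psi(Z(t))=w(t)$. We call its continuation along a segment a *lift*.

**Lemma 3.2.** *Suppose that we hold $z\in\mathcal C\cap S_1$ with $|\Delta(z)|\ge M^{-2}$, and let $t_0=t(z)$. For any constant $B'$, we can compute with $O(N\log N)$ evaluations a radius $r$ and a polynomial $P$ with the following properties.*

1. *$|P(t)-z|\le3m/4$ for $|t-t_0|\le2r$.*
2. *$|P-Z|\le e^{-B'N}$ on every segment of length at most $r$ that starts at $t_0$ and has a lift on which $|\Delta|\ge M^{-2}$.*
3. *If $Z$ is holomorphic with $|Z-z|\le m/4$ on $|t-t_0|<R$, then $r\ge R/8$.*

*Proof.* Let $K$ be a large multiple of $N$, and let $T$ be the Taylor polynomial of $Z$ at $t_0$ of degree $K-1$. By Lemma 3.1, $Z$ is holomorphic on $|t-t_0|\le r_0^3$, with $|Z-z|\le r_0$.

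Compute $Z$ by Newton's method at $K$ equally spaced points of the circle $|t-t_0|=r_0^8$. Let $P=\sum_{i<K}P_i(t-t_0)^i$ interpolate the computed values. The aliasing error in $P_i$ is at most $r_0^{5K-3i}$. With values accurate to $e^{-CN^2}$, we therefore have $|P-T|\le r_0^K$ for $|t-t_0|\le2M$.

Let $r$ be the largest number of the form $2^j$, $j\in\mathbb Z$, such that

$$
r\le M\qquad\text{and}\qquad\sum_{i\ge1}|P_i|(2r)^i\le m/2 .
$$

This gives statement 1. In statement 3 we have $R\le2M$, because $|\Psi|\le M$. Cauchy's estimates show that every $r\le R/4$ passes the test, so the chosen radius is at least $R/8$.

The residual $\Psi(T(t))-w(t)$ is bounded by $4M$ on $|t-t_0|\le2r$ and vanishes to order $K$ at $t_0$. It is thus at most $4M2^{-K}$ on $|t-t_0|\le r$. As long as $|T-Z|\le r_0$ along the segment, Lemma 3.1 at $Z(t)$ gives $|T-Z|\le4M2^{-K}/r_0$. For large $K/N$ this is less than $r_0/2$, so by continuity it holds on the whole segment. Statement 2 follows. □

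A *step* applies Lemma 3.2 and advances by $r$, or to the end of the segment if that comes first. We take $B'$ large enough that the new point is held.

### 3.3. Counting the steps

We charge each step to a solution of an auxiliary system. Put

$$
\psi_0=\Delta,\qquad \psi_j=e^{iNz_j}\quad(1\le j\le k),\qquad
b=\frac{\min(m,1)}{4(3q+2)B}.
$$

Along a branch, let $\Phi_j(t)=\log\psi_j(Z(t))$ for $0\le j\le k$. For a regular $z\in\mathcal C$, let $\rho(z)$ be the largest $R$ such that the branch through $z$ continues holomorphically to $|t-t(z)|<R$, takes values in $S_2\cap\{\Delta\ne0\}$, and satisfies

$$
(R-|t-t(z)|)\,|\Phi'(t)|\le b.
\tag{3.1}
$$

A *probe* is the following random system. Choose $j\in\{0,\dots,k\}$ uniformly. Choose $\zeta$ uniformly in the rectangle $|\operatorname{Re}\zeta|\le C_1N$, $0\le\operatorname{Im}\zeta<2\pi$, where $C_1$ is such that $\big|\log|\psi_i|\big|\le C_1N$ on $S_1\cap\{|\Delta|\ge M^{-2}\}$ for all $i$. With $\Pi w=(w_i-v_iw_1)_{i=2}^k$, the probe is

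$$
\Theta(z):=\big(\Pi(\Psi(z)-w_0),\ \psi_j(z)-e^\zeta\big)=0.
\tag{3.2}
$$

The map $\Theta$ is admissible when $(s,m)$ is replaced by $(s+m,m/2)$ and $B$ is increased.

**Lemma 3.3.** *Let $z\in\mathcal C$ be regular. Put $\rho=\rho(z)$, $\delta(t)=\rho-|t-t(z)|$ and $\delta_0=r_0^4$.*

1. *We have $\delta_0<\rho\le2M$. If $\delta(t)\ge\delta_0/2$, then $Z(t)\in S_1$, $|\Delta(Z(t))|\ge M^{-2}$, and a step at $Z(t)$ has radius at least $\delta(t)/16$.*
2. *With probability at least $c/N$, the probe has a solution $z^*=Z(t^*)$ with $\delta(t^*)\ge2\delta_0/3$ and $|\det\Theta'(z^*)|\ge e^{-CN}$.*

We call such a solution a *witness* of $z$.

*Proof.* Consider any point of $\mathcal C\cap S_1$ with $|\Delta|\ge M^{-2}$. By Lemma 3.1, the branch through it exists on a disc of radius $r_0^3$, where $\Phi$ stays within $1$ of its central value. Hence

$$
|\Phi'|\le2r_0^{-3}\quad\text{on the concentric disc of radius }r_0^3/2.
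\tag{3.3}
$$

At $z$ this gives $\rho\ge br_0^3/2>\delta_0$. The bound $|\Psi|\le M$ gives $\rho\le2M$.

If $\delta(t)\ge\delta_0/2$, integration of (3.1) yields

$$
|\Phi(t)-\Phi(t(z))|\le b\log\frac{\rho}{\delta(t)}\le b(3q+2)BN=\frac{\min(m,1)N}{4}.
$$

So $|Z(t)-z|\le m/4$ and $|\Delta(Z(t))|\ge M^{-2}$. On the disc of radius $\delta(t)/2$ about $t$, (3.1) gives $|Z-Z(t)|\le b/N\le m/4$. Lemma 3.2 now proves statement 1.

We claim that there are $t_1$ and $j$ with

$$
\delta_1:=\delta(t_1)\ge\delta_0,\qquad \delta_1|\Phi_j'(t_1)|>b/2.
\tag{3.4}
$$

Suppose not. The discs in (3.3) centered on the circle $\delta=\delta_0$ extend $Z$ to the disc of radius $\rho+\delta_0$. The extensions agree, because every nonempty intersection of two such discs is convex and meets the original disc. Where $\delta\ge\delta_0$, we have $(\delta+\delta_0)|\Phi'|\le2\delta|\Phi'|\le b$. Elsewhere, (3.3) gives $(\delta+\delta_0)|\Phi'|\le4r_0\le b$. This contradicts the maximality of $\rho$ and proves (3.4).

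On $|t-t_1|\le\delta_1/2$, (3.1) gives $|\Phi_j'(t)-\Phi_j'(t_1)|\le3b/\delta_1$. By Schwarz's lemma, this difference is at most $b/(4\delta_1)$ on the disc $W=\{|t-t_1|\le\delta_1/24\}$. Hence $\Phi_j$ is injective on $W$, and $|\Phi_j'|\ge b/(4\delta_1)$ there. The image $\Phi_j(W)$ has area at least $\pi(b/96)^2$ and diameter less than $2\pi$.

With probability at least $c/N$, the probe chooses this $j$ and a value $\zeta\in\Phi_j(W)$ modulo $2\pi i$. It then has a solution in $Z(W)$. At that solution,

$$
|\det\Theta'|=|\Delta\,\psi_j\,\Phi_j'|\ge M^{-2}e^{-C_1N}\,\frac{b}{8M}. \qquad\square
$$

A *node* is a regular point $z\in\mathcal C$ such that $t(z)\in h\mathbb Z$ for some $h=2^i\ge\rho(z)/34$ with $i\in\mathbb Z$.

**Lemma 3.4.** *There are at most $CN^{k+2}$ nodes. When a lift consisting of regular points is followed along a real interval, every step except possibly the last passes a new node.*

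*Proof.* Let $z$ be a node with witness $z^*$. We may take $\rho(z)/34\le h<\rho(z)/17$. Then $t(z)$ belongs to

$$
\Lambda(t^*)=\bigcup_h\{t\in h\mathbb Z:\ |t-t^*|\le35h\},
\tag{3.5}
$$

where $h$ runs over the powers of two in $[\delta_0/34,M]$. This set has $O(N)$ elements. The node is recovered from $z^*$ and $t(z)$ by lifting the segment from $t^*$ to $t(z)$. Thus one point is a witness of at most $CN$ nodes.

By Lemma 3.1 applied to $\Theta$, one probe has at most $CN^k$ witnesses among its solutions. It therefore supplies witnesses for at most $CN^{k+1}$ nodes. Each node has a witness with probability at least $c/N$, and taking expectations gives the first assertion.

Now consider a step from $z$ that is not the last. It advances by at least $\rho(z)/16$. Choose a power of two $h\in(\rho(z)/32,\rho(z)/16]$. The step passes a point $z'$ with $t(z')\in h\mathbb Z$ and $0<|t(z')-t(z)|\le h$. Restricting (3.1) to a subdisc shows that

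$$
\rho(z')\le\rho(z)+|t(z')-t(z)|\le34h .
$$

So $z'$ is a node. □

### 3.4. Sampling zeros and nodes

**Lemma 3.5.** *Let $F$ be admissible. There is a randomized procedure, of expected cost $O(N^3\log N)$, that ends holding any given regular zero of $F$ with probability at least $cN^{-k}$.*

*Proof.* Let $D$ be a large integer multiple of $N$, and put $\tau=e^{-D(s+m/2)}$ and $R=M^2$. Draw $\alpha_j,\beta_j$ independently and uniformly from the complex disc of radius $e^{-Dm/2}$. Define

$$
\Psi_j(z)=F_j(z)+\tau\cos(Dz_j)+\alpha_j+\beta_je^{iz_j},\qquad w(t)=t(1,\dots,1).
$$

For $|\operatorname{Im}z|\le s+m/4$, we have $|\Psi-F|\le Ce^{-Dm/4}$. By Lemma 3.1, every regular zero of $F$ is within $r_0^5$ of a zero of $\Psi$. On the boundary of $S_1$, some cosine term has modulus at least $e^{Dm/2}/4$, so $|\Psi|>2R$. Hence no lift of $[0,R]$ crosses that boundary.

*Starting points.* The function $\tau\cos(D\,\cdot)$ has $2D$ inverse branches on $|u-R|\le R/2$. Their derivatives are $O(1/(DR))$, and their values have imaginary part at most $s+3m/4$ in modulus. At a solution of $\Psi=w(R)$ in $S_1$, every number $u_j=\tau\cos(Dz_j)$ lies within $2M$ of $R$.

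After choosing one inverse branch for each coordinate, we can write the equation as

$$
u_j=R-F_j(z(u))-\alpha_j-\beta_je^{iz_j(u)} .
$$

The right-hand side is a contraction of the polydisc $|u-w(R)|\le2M$, with factor $O(1/M)$. There are thus exactly $(2D)^k$ solutions in $S_1$. Any one of them can be found to accuracy $e^{-CN}$ in $O(1)$ iterations.

*Regularity of the lifts.* We bound the probability that $\Psi(z)=w(t)$ and $|\Delta(z)|\le\eta$ for some $(z,t)\in S_1\times[0,R]$. The constants in this paragraph do not depend on $\eta$. Take an $\eta$-net of $S_1\times[0,R]$ with at most $e^{CN}\eta^{-2k-1}$ points. If the event occurs, some net point satisfies

$$
|\Psi(z)-w(t)|\le e^{CN}\eta,\qquad|\Delta(z)|\le e^{CN}\eta.
\tag{3.6}
$$

Given $\beta$, the first inequality has probability at most $e^{CN}\eta^{2k}$ over $\alpha$. The leading principal minor of $\Psi'$ of order $j$ is affine in $\beta_j$, with slope $ie^{iz_j}$ times the preceding minor. Also $\mathbb E|\beta_j-u|^{-3/2}\le e^{CN}$ uniformly in $u\in\mathbb C$. Induction gives $\mathbb E|\Delta(z)|^{-3/2}\le e^{CN}$, so the second inequality in (3.6) has probability at most $e^{CN}\eta^{3/2}$. The union bound is $e^{CN}\eta^{1/2}$, which is at most $\varepsilon$ for a suitable $\eta=e^{-O(N)}$.

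*The procedure.* Outside this event, the starting points have disjoint lifts over all of $[0,R]$. Lifting backward shows that every zero of $\Psi$ in $S_1$ is an endpoint. All points of these lifts are regular for $\Psi$ once $(s,m)$ is replaced by $(s+m,m/2)$ and $B$ is increased. By Lemma 3.4, the lifts together take at most $CN^{k+2}$ steps.

Choose a starting point uniformly and follow its lift, aborting after $CN^{k+2}$ steps. The expected number of steps is $O(N^2+\varepsilon N^{k+2})=O(N^2)$. Each regular zero of $F$ is obtained with probability at least $(1-\varepsilon)(2D)^{-k}$. □

**Lemma 3.6.** *Let $\Psi$ be admissible and let $\mathcal C$ be as in section 3.2. There is a randomized procedure, of expected cost $O(N^3\log N)$, that ends holding any given node with probability at least $cN^{-k-2}$.*

*Proof.* Draw a probe and apply Lemma 3.5 to $\Theta$. Refine the result by Newton's method and compute its parameter $t^*$. Choose $t$ uniformly in $\Lambda(t^*)$, and lift the segment from $t^*$ to $t$, allowing $CN$ steps.

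Fix a node $z$. The probe contains a witness of $z$ with probability at least $c/N$. That witness is found with probability at least $cN^{-k}$, and $t=t(z)$ is then chosen with probability at least $c/N$. The error $e^{-CN^2}$ in $t^*$ is covered by the slack in (3.5) and in Lemma 3.3.

In this event the segment runs radially toward the center of the disc of Lemma 3.3. Each full step multiplies $\delta$ by at least $17/16$. Hence $O(\log(M/\delta_0))=O(N)$ steps reach $z$. □

We use both samplers through Aldous's observation [1].

**Lemma 3.7.** *Let each element of a finite set carry a real value. Suppose that a trial returns at most one element, and returns each element with probability at least $p$. After $n'$ independent trials, with probability at least $1-e^{-pnn'}$, fewer than $n$ elements have a value smaller than all returned values.*

*Proof.* There is nothing to prove if the set has fewer than $n$ elements. Otherwise, all trials miss the $n$ lowest elements with probability at most $(1-pn)^{n'}$. □

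## 4. A randomized design optimization algorithm

We remove the boundary of $\Gamma$ by putting

$$
\gamma_j(z)=\tfrac12(1+\cos z_j),\qquad G(z)=g(\gamma(z)).
$$

The function $G$ is holomorphic and bounded on a fixed strip about the torus $\mathbb T^l=(\mathbb R/2\pi\mathbb Z)^l$. We apply section 3 with $s=0$ and with $m$ so small that $S_4$ lies strictly inside this strip. Stationarity will always be tested in the original variables.

### 4.1. The vertices

Put

$$
\theta_0=\varepsilon^3,\qquad\theta_{k+1}=\theta_k^{2l+3}\quad(0\le k\le l),\qquad\eta=\theta_{l+1}^3 .
$$

All these numbers are at least $e^{-CN}$. Draw levels $\mu_k$ uniformly from $[\theta_k,2\theta_k]$ for $1\le k\le l$. For $0\le k\le l$, let

$$
T_k(z)=\frac{\theta_k}{4l}\sum_{j=1}^l(\lambda_{kj}\cos z_j+\lambda_{kj}'\sin z_j),
$$

with coefficients uniform in $[-1,1]$. All choices are independent, and $|T_k|\le\theta_k/2$ on $\mathbb T^l$.

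Set $F_0=G+T_0$ and $J_0=1$, and define recursively

$$
J_k=\det\frac{\partial(F_0,\dots,F_{k-1})}{\partial(z_1,\dots,z_k)},\qquad F_k=J_k+T_k\qquad(1\le k\le l).
\tag{4.1}
$$

Finally, let $J_{l+1}=\det\partial(F_1,\dots,F_l)/\partial z$. These functions involve derivatives of $G$ of bounded order. Their derivatives up to order two are bounded by a constant on $S_4$, and systems formed from them are admissible.

A *vertex* is a point of $\mathbb T^l$ at which $|F_k|=\mu_k$ for $1\le k\le l$ and $|J_{l+1}|\ge\theta_{l+1}$. By Lemma 3.1, there are $O(N^l)$ vertices.

The reason for (4.1) is as follows. Fixing $F_1,\dots,F_{k-1}$ and $z_{k+1},\dots,z_l$ defines a curve, and $F_0$ is a coordinate on this curve wherever $J_k\ne0$. Since $F_0$ is bounded, lowering it must eventually make $J_k$ small. At that moment we gain the equation $|F_k|=\mu_k$, which does not depend on where we started.

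To ensure that the next curve can be entered, call $a\in\mathbb T^l$ *good* if, for every $0\le k\le l$, each $z\in\mathbb T^l$ satisfying

$$
\big||F_i(z)|-\mu_i\big|\le\eta\quad(1\le i\le k),\qquad z_j=a_j\quad(j>k)
\tag{4.2}
$$

has $|J_{k+1}(z)|\ge4\theta_{k+1}$.

**Lemma 4.1.** *With probability at least $1-\varepsilon$, the points that are not good have measure at most $\varepsilon^{3l+1}$.*

*Proof.* Draw $a$ uniformly and independently, and fix an $\eta$-net of $\mathbb T^l$ with $O(\eta^{-l})$ points. If the condition fails at level $k$, some net point $z$ satisfies both

$$
\big||F_i(z)|-\mu_i\big|\le C\eta\quad(1\le i\le k),\qquad|z_j-a_j|\le\eta\quad(j>k)
\tag{4.3}
$$

and

$$
|J_k(z)|\ge\theta_k/3,\qquad|J_{k+1}(z)|\le5\theta_{k+1}.
\tag{4.4}
$$

Given all the $T_i$, the event (4.3) has probability at most $C\eta^l\theta_k^{-l}$ over $\mu$ and $a$.

The event (4.4) depends only on the $T_i$. Fix $T_0,\dots,T_{k-1}$ such that its first inequality holds, and expand $J_{k+1}$ along the row of $F_k$. If $k<l$, one cofactor equals $J_k$. If $k=l$, the cofactors are, up to sign, those of the row of $F_0$ in $J_l$, so one of them has modulus at least $c|J_l|$. In both cases $J_{k+1}(z)$ is affine in the coefficients of $T_k$, and one slope has modulus at least $c\theta_k^2$. Thus (4.4) has probability at most $C\theta_{k+1}\theta_k^{-2}$.

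Summing over the net and over $k$ bounds the expected measure of the exceptional set by

$$
C\sum_k\theta_{k+1}\theta_k^{-l-2}\le C\varepsilon^{3l+3}.
$$

Markov's inequality completes the proof. □

### 4.2. Descending to a vertex

Starting from $z^{(0)}=a$, we make $l$ moves. Move $k$ receives a point $z^{(k-1)}$ that satisfies (4.2) at level $k-1$. It uses

$$
\Psi=(F_0,\dots,F_{k-1}),\qquad w(t)=(t,\pm\mu_1,\dots,\pm\mu_{k-1}).
$$

Here $\Psi$ is a function of $z_1,\dots,z_k$, the other variables are fixed at their values in $a$, and the signs are those of $F_i(z^{(k-1)})$. Thus $\Delta=J_k$, and $t=F_0$ on the curve $\mathcal C$.

Choose $B$ so that $1/M\le\theta_k/4$. Then every real point with $|F_k|\ge\mu_k-\eta$ is regular.

**Procedure 1 (move $k$).**

1. Compute $t_0$ within $\eta$ of $F_0(z^{(k-1)})$. Solve $\Psi=w(t_0)$ by Newton's method from $z^{(k-1)}$, and accept the solution.
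2. Run Lemma 3.6 independently $\lceil CN^{k/2}\log N\rceil$ times. Take the real part of each result. Discard it unless its computed residual is at most $r_0^3/2$ and its computed $|\Delta|$ is at least $M^{-2}$. Refine it by Lemma 3.1. Accept the solution if $|F_k|$, computed within $\eta/4$, is at least $\mu_k-\eta/2$.
3. From the accepted point with the smallest $t$, follow $\mathcal C$ toward decreasing $t$. At each step, interpolate $F_k(P(t))$ by a real polynomial $\phi(t)$. Stop at the first $t$ with $|\phi(t)|\le\mu_k$, and return an accurate real approximation $z^{(k)}$ of $Z(t)$. Abort if more than $\lceil N^{k/2+2}\rceil+1$ steps are needed.

After move $l$, we apply Newton's method from $z^{(l)}$ to the system $F_i=\pm\mu_i$, $1\le i\le l$.

**Proposition 4.2.** *The descent has expected cost $O(N^{l/2+3}\log^2N)$. If $a$ is good, then with probability at least $1-lN^{-l}$ it ends holding a vertex $z$ with $G(z)\le G(a)+2\varepsilon^3$.*

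*Proof.* Suppose that $a$ is good and that the first $k-1$ moves have succeeded. Then $|J_k(z^{(k-1)})|\ge4\theta_k$. The derivatives of $\Psi$ are bounded by a constant, and $\eta=o(\theta_k^2)$. So Newton's method in step 1 converges to a real point at distance $O(\eta/\theta_k)$. There $|J_k|\ge3\theta_k$, and hence $|F_k|>\mu_k$.

Every accepted solution is a real point of $\mathcal C$ with $|F_k|\ge\mu_k-3\eta/4$. Call a node *active* if $|F_k|\ge\mu_k-\eta/4$ at that node. Every active node returned in step 2 is accepted.

Apply Lemma 3.7 to the active nodes, with values $t$, $p=cN^{-k-2}$ and $n=\lceil N^{k/2+2}\rceil$. With probability at least $1-N^{-l}$, fewer than $n$ active nodes lie below the starting point of step 3.

In each step along the curve, $F_k\circ P$ is holomorphic and bounded on the disc of radius $2r$. We interpolate it at $O(N)$ equally spaced points of the circle of radius $r$ and take real parts of the coefficients. Together with Lemma 3.2, this gives

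$$
|F_k(Z(t))-\phi(t)|\le\eta/4
$$

for as long as the lift exists with $|\Delta|\ge M^{-2}$. Before the stopping time we therefore have $|F_k(Z(t))|\ge\mu_k-\eta/4$, so the lift remains regular. Since the real torus is compact, the lift continues to the stopping time or to the end of the step.

By Lemma 3.4, every step except the last passes a new node. This node is active and lies below the starting point. Hence the move stops within its budget. At the stopping point,

$$
\mu_k-3\eta/4\le|F_k|\le\mu_k+\eta/4 .
$$

The earlier equations hold exactly on $\mathcal C$, so a sufficiently accurate $z^{(k)}$ satisfies (4.2) at level $k$. Also $F_0(z^{(k)})\le F_0(z^{(k-1)})+2\eta$.

After move $l$, goodness gives $|J_{l+1}(z^{(l)})|\ge4\theta_{l+1}$. Since $\eta=\theta_{l+1}^3$, the final Newton iteration converges to a vertex at distance $O(\theta_{l+1}^2)$. Altogether $F_0$ increases by at most $\varepsilon^3$, and $|F_0-G|\le\varepsilon^3/2$. This proves the bound on $G$.

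Step 2 has expected cost $O(N^{k/2}\log N)\cdot O(N^3\log N)$. Step 3 costs $O(N^{k/2+2})\cdot O(N\log N)$. These bounds hold for every $a$, and we sum them over $k\le l$. □

### 4.3. The algorithm and its cost

**Algorithm 2.**

1. Draw the perturbations $T_k$ and the levels $\mu_k$.
2. Repeat $\lceil CN^{3l/4}\rceil$ times: choose signs uniformly and apply Lemma 3.5 to $(F_i\mp\mu_i)_{i=1}^l$. Among the real parts of the results and the point $0$, let $z$ have the smallest computed value of $G$.
3. Repeat at most $\lceil N^{l/4}\rceil+1$ times:
   - (a) Compute $\nabla g$ at $\gamma=\gamma(z)$. If the computed $\chi(\gamma)$ is at most $\varepsilon/2$, return $\gamma$.
   - (b) Let $\gamma'$ attain the computed maximum in $\chi$. Put $\gamma^+=\gamma+c\varepsilon(\gamma'-\gamma)$, and choose $z^+\in\mathbb T^l$ with $\gamma(z^+)=\gamma^+$.
   - (c) Draw $a$ uniformly from $z^++[-\varepsilon^3,\varepsilon^3]^l$. Descend from $a$ as in section 4.2, and let $z$ be the result. If the descent aborts, go to step 4.
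4. Restart with fresh random choices.

*Proof of Theorem 2.1.* The gradient is computed with error $o(\varepsilon)$, so every output is $\varepsilon$-stationary.

By Lemma 3.5 and Proposition 4.2, one pass through steps 1–3 has expected cost

$$
O(N^{3l/4})\cdot O(N^3\log N)+O(N^{l/4})\cdot O(N^{l/2+3}\log^2N)
=O(N^{3l/4+3}\log^2N).
$$

It remains to show that a pass returns with probability at least $1/2$.

Condition on a choice in step 1 for which the conclusion of Lemma 4.1 holds. Each trial in step 2 returns any given vertex with probability at least $cN^{-l}$. Put $n=\lceil N^{l/4}\rceil$. By Lemma 3.7, with probability at least $0.9$, fewer than $n$ vertices have a smaller value of $G$ than all sampled vertices. The point selected in step 2 has a value that exceeds that of any sampled vertex by at most $\varepsilon^3$.

Whatever the history, a point drawn in step 3(c) fails to be good with probability at most $\varepsilon$. The probability that any descent in the pass fails is therefore at most $(n+1)(\varepsilon+lN^{-l})=o(1)$.

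If the test in step 3(a) fails, then $\nabla g(\gamma)^T(\gamma-\gamma')\ge\varepsilon/4$. The Hessian of $g$ is bounded, so a small enough constant in step 3(b) gives $g(\gamma^+)\le g(\gamma)-c\varepsilon^2$. The random displacement and a successful descent raise the value by only $O(\varepsilon^3)$.

Successive descents thus end at distinct vertices, all lower than every sampled vertex. There are fewer than $n$ such vertices, so the test succeeds within the allowed number of repetitions. □

## 5. Applying the algorithm to parametric linear systems

### 5.1. The cost of optimization

*Proof of Corollary 2.2.* The matrix $\mathcal L$ is a polynomial of bounded degree, with norm at most $\kappa$ on $\Omega\times\Gamma$. Its derivatives in $\gamma$ are therefore bounded near this set in terms of $l$, $\kappa$ and $\Omega$. The same holds for its derivative in $\omega$ if $\omega_L<\omega_H$. A Neumann series gives $\|\mathcal L^{-1}\|\le2\kappa$ on a fixed complex neighborhood in these variables.

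On this neighborhood,

$$
y(\omega,\gamma)\,\overline{y(\bar\omega,\bar\gamma)}
$$

is holomorphic and bounded by $4\kappa^2$, and it equals $|y|^2$ at real points. Its mean over $\Omega$ is the extension of $g$ required in Theorem 2.1.

At a single frequency, two solves evaluate this extension exactly. On a band, Gauss–Legendre quadrature converges geometrically, so $O(N^2)$ solves give the error $e^{-C_0N^2}$. □

### 5.2. The cost of a global surrogate

*Proof of Theorem 2.3.* Let $d=\lfloor c_0N\rfloor$, with $c_0$ small, and index $\mathbb R^n$ by $\alpha\in\{0,\dots,d\}^l$. Thus $n=(d+1)^l$.

For each $\alpha\ne0$, let $j$ be its first nonzero position, and let $\alpha^-$ be obtained by lowering that entry by one. Give the matrix $E_j$ the entry $1/(4l)$ at position $(\alpha,\alpha^-)$. All other entries are zero. Then $E(\gamma)=\sum_j\gamma_jE_j$ is nilpotent, $\|E(\gamma)\|\le1/4$ on $\Gamma$, and

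$$
p(\gamma):=(I-E(\gamma))^{-1}e_0=\big((\gamma/(4l))^\alpha\big)_\alpha .
$$

Let $H$ be an $n\times n$ real standard Gaussian matrix, and put $\tau=1/(100n)$. Consider

$$
\mathcal L=\begin{pmatrix}1&0&0\\0&I-E(\gamma)&0\\0&-\tau H&I-E(\gamma)^T\end{pmatrix},\qquad
f=\frac1{\sqrt2}\begin{pmatrix}1\\e_0\\0\end{pmatrix},\qquad
\ell=\frac1{\sqrt2}\begin{pmatrix}1\\0\\e_0\end{pmatrix}.
$$

By Markov's inequality for the squared Frobenius norm, $\|\tau H\|\le1/4$ with probability at least $0.99$. In that case Assumption 1 holds with $\kappa=2$. The output is

$$
y(\gamma)=\tfrac12\big(1+\tau\,p(\gamma)^THp(\gamma)\big).
$$

Every call can be simulated by two products of $H$ or $H^T$ with known real vectors. After fewer than $n/2$ calls, there is a real unit vector $u$ orthogonal to all these vectors. Condition on the algorithm's random choices and on the answers it has received. Then $\xi=u^THu$ is standard normal and independent of $H-\xi uu^T$.

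A polynomial of degree at most $d$ in each variable that is bounded by one on $\Gamma$ has coefficients of modulus at most $e^{Cd}$. This follows from its Chebyshev expansion. Consequently $|u^Tp(\gamma^*)|\ge e^{-Cd}$ at some $\gamma^*\in\Gamma$.

Given also $H-\xi uu^T$, the number $y(\gamma^*)$ is Gaussian with standard deviation at least $e^{-Cd}$. The probability that its square lies within $\varepsilon$ of $\widehat g(\gamma^*)$ is at most $C\sqrt\varepsilon\,e^{Cd}$. This tends to zero if $c_0$ is small enough.

Suppose that the expected number of calls were at most $n/20$ on every system satisfying Assumption 1 with $\kappa=2$. On our random system, the algorithm would then succeed with fewer than $n/2$ calls with probability at least $0.99\,(2/3-1/10)$. This is a contradiction, and $n\ge(c_0N)^l$. □

## 6. Conclusions and further discussions

Yue and Meerbergen [18] argued that an optimization method should not pay for accuracy on the whole parameter space. For uniformly well-conditioned affine systems with sufficiently many parameters, we have shown that it need not. A global surrogate costs at least $cN^l$ solves in the worst case, while a stationary design costs $N^{3l/4+O(1)}$ solves in expectation on every instance.

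The result is asymptotic in $\varepsilon$ for fixed $l$. The constants grow quickly with $l$, and the algorithm needs $O(N^2)$ digits, so we do not propose it as a practical replacement for trust region methods. The bound is for the new algorithm and says nothing about the cost of the methods in [18]. As in [18], the guarantee is first-order stationarity.

We have not shown that the factor $3/4$ is optimal. It arises because each descent samples its own curves afresh. If that work could be shared among the descents, the same balance would suggest the exponent $l/2+O(1)$. Whether this can be achieved remains open.
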